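# Tight Noise Thresholds for Reconstructing Test Labels from Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss scores can reveal every label of a hidden dataset, even when the scores are perturbed. We determine how much noise such attacks can withstand. For $N$ labels from a fixed number $K$ of classes, $m\le N$ queries, and a loss of range $\beta$, the threshold has order
$$\beta\cdot\min\left\{\frac1N,\ \frac{K^{-N/m}}{\sqrt m\,N^{1/(2m)}}\right\}.$$
Above it, no adaptive attack succeeds with probability greater than $1/2$. A deterministic attack attains it for every $m\ge3$, and a randomized polynomial-time attack attains it for every $m\ge1$. The result covers multiclass cross-entropy and binary Bregman losses. It also shows that adaptive coin weighing with a spring scale takes $2N/(\log_2N+\log_2\log_2N+O(1))$ weighings.

## 1 Introduction

Suppose that a competition host keeps the labels of $N$ test points private. Participants submit predictions and receive their average loss, perturbed by less than $\tau$. Aggarwal et al. [2021b] showed that, for many unbounded losses, one score reveals all the labels however large $\tau$ is. Their predictions incur exponentially large losses. A real host, however, clips probabilities or uses a bounded loss, and limits the number of submissions.

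This paper asks the resulting quantitative question. Given the range of the loss and a budget of $m$ queries, what is the largest noise level at which all labels can be recovered?

**Overview of Our Results and Techniques.** Theorem 1 answers this question up to a constant factor, uniformly in $m$. For binary labels and constant $m$, the comparison with earlier work is as follows.

| Attack | Order of tolerated noise, divided by $\beta\,2^{-N/m}$ |
|---|---|
| Aggarwal et al. [2021b], Theorem 1, on $m$ blocks | $N^{-1}$ |
| Best known distinct subset sums [Alexeev, 2026], on $m$ blocks | $N^{-2/3}$ |
| Limit for all non-adaptive attacks | at most $N^{-1/2}$ |
| **This paper (optimal)** | $N^{-1/(2m)}$ |

The last row holds with zero error for $m\ge3$. For $m\le2$ it holds with any fixed failure probability. We do not determine the zero-error threshold for $m\le2$.

The main idea is to leave a few labels undecided on purpose. One query adds each undecided label to many digits of a long number. Once its answer is known, every such digit holds a local copy of the label. The next query adds the copies coherently and resolves them in the top digits of its answer, which positional encodings leave unused. A Fourier construction based on error-correcting codes runs many such steps in parallel and gains another factor $\sqrt m$. A projection argument shows that no further gain is possible.

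**Defenses.** Our converse needs only deterministic rounding of the scores. It rules out complete reconstruction, but individual labels may still leak. Protecting those calls for a guarantee such as differential privacy.

**Related Work.** Whitehill [2018] introduced label inference from log-loss, and Aggarwal et al. [2021a,b] treated noise and general losses. With one query, binary labels and zero error, the problem is the real-valued distinct subset sums problem of Erdős. His conjecture was recently disproved [Adamczewski and Bloom, 2026]. The optimal largest weight is now known to be $\Omega(2^N/\sqrt N)$ and, by Alexeev's construction, $O(2^N/N^{1/3})$. Chakraborty [2026] surveys these bounds and improves the lower constant. Gu [2026] gives lower bounds for the vector version, which corresponds to non-adaptive queries.

Non-adaptive coin weighing takes $(2+o(1))N/\log_2N$ weighings [Erdős and Rényi, 1963; Lindström, 1965; Cantor and Mills, 1966]. The triangular decoding in our Lemma 2 comes from this literature, in the Fourier form of Bshouty [2009]. Our addition is the use of codes to stop undecided labels from interfering. For adaptive weighings, the earlier lower bound known to us is the counting bound, asymptotic to $N/\log_2N$.

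Resolving one block's ambiguity cooperatively in the next is an idea from feedback coding [Cover and Leung, 1981]. Our converse is a counting analogue of dependence balance [Hekstra and Willems, 1989], which governs feedback gains on Gaussian channels [Sula et al., 2018; Kramer, 2021]. Its proof combines the projection potential of Motzkin and Schoenberg [1954] with transcript counting as in Blum and Hardt [2015].

## 2 Reducing Robust Label Inference to Integer Queries

Labels lie in $\mathbb Z_K=\{0,\dots,K-1\}$, where $K\ge2$ is fixed. Constants, including implied ones, depend only on $K$. We write $\log$ for $\log_2$ and $[\cdot]$ for an indicator.

**Definition 1.** Let $\mathcal P$ be the set of allowed predictions for one datapoint. A loss $f:\mathbb Z_K^N\times\mathcal P^N\to\mathbb R$ is *linearly-decomposable* if
$$f(\sigma,\theta)=f(0,\theta)+\frac1N\sum_{i=1}^Ng_{\sigma_i}(\theta_i),\qquad g_0=0.$$
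It is *$(\alpha,\beta)$-regular*, for $0<\alpha\le\beta$, if moreover $g=(g_1,\dots,g_{K-1})$ satisfies
$$[-\alpha,\alpha]^{K-1}\subseteq g(\mathcal P)\subseteq[-\beta,\beta]^{K-1}.$$

The standard losses have $\alpha\ge\beta/4$ (Section 4).

**Definition 2.** An *$m$-query attack* adaptively submits $m$ prediction vectors. For each vector $\theta$, the curator returns any number at distance less than $\tau$ from $f(\sigma,\theta)$. The *success probability* is the probability of outputting $\sigma$, in the worst case over labelings and curators.

A *form* is a function $a(\sigma)=\sum_ia_i(\sigma_i)$ whose *tables* $a_i:\mathbb Z_K\to\mathbb Z$ satisfy $a_i(0)=0$. Its *height* is $\max_{i,k}|a_i(k)|$, and its *support* is the set of labels with a nonzero table. An *$R$-query* returns the exact value of a form of height at most $R$.

**Proposition 1.** *If $f$ is $(\alpha,\beta)$-regular and $2NR\tau\le\alpha$, then one noisy loss query answers any $R$-query.*

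Indeed, choose $\theta_i$ with $g_k(\theta_i)=\alpha a_i(k)/R$ for all $k$. Then $f(\sigma,\theta)-f(0,\theta)=\alpha a(\sigma)/(NR)$, so rounding recovers $a(\sigma)$. In running times, we count inverting $g$, evaluating $f(0,\theta)$ and this rounding as single steps.

**Registers and Keys.** A *register of size $P$* is a form with nonnegative tables whose values are less than the integer $P$. Its *length* is $\log P$. A single label is a register of size $K$. Registers $E_1,E_2$ of sizes $P_1,P_2$ concatenate to $E_1+P_1E_2$, which has size $P_1P_2$ and reveals both. In particular, $n$ labels concatenate to a base-$K$ number.

A *key* is a form of height at most $K^2$. If $E$ is a register of size $P$ and $b$ is a key, then
$$E+Pb\ \text{ has height at most }K^3P\text{ and reveals both }E\text{ and }b.\tag{1}$$
Thus a key costs a constant factor in height, however many values it takes.

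## 3 Linear-Decomposability and Optimal Label Inference

For $1\le m\le N$ and $0<\delta\le1$, put
$$\Psi_\delta=\min\left\{\frac1N,\ \frac{K^{-N/m}}{\sqrt m}\left(\frac{\delta}{\sqrt N}\right)^{1/m}\right\},\qquad\Psi=\Psi_1.$$

**Theorem 1.** *There are constants $c,C>0$ such that the following hold for every $(\alpha,\beta)$-regular loss and all $1\le m\le N$.*

*(a) If $\tau\ge C\beta\Psi$, no $m$-query attack has success probability greater than $1/2$.*

*(b) If $m\ge3$ and $\tau\le c\alpha\Psi$, a deterministic $m$-query attack always succeeds.*

*(c) If $\tau\le c\alpha\Psi_\delta$, a polynomial-time $m$-query attack succeeds with probability at least $1-\delta$, and otherwise reports failure. For $\delta\le N^{-1/2}$, it can be taken deterministic and always successful.*

We make no running-time claim in (b). For $m\ge\log N$, however, part (c) with $\delta=N^{-1/2}$ is deterministic, efficient and of optimal order. We now describe the attack. All proofs, including that of (a), are in Appendix A.

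### 3.1 Deferring Labels to the Next Query

A *packet* has $s$ *control* labels $c_0,\dots,c_{s-1}$ and $L$ *cells*. Cell $j$ has two labels $x_j,y_j$ of its own and is assigned a control $c_{\pi(j)}$. The *digest* of the packet is
$$E=\sum_{j=0}^{L-1}\bigl(x_j+Ky_j+c_{\pi(j)}\bigr)K^{2j}.$$
This is a register of size $2K^{2L}$, although the packet has $2L+s$ labels. The packet has *order $s$* if each $c_i$ is assigned to exactly $K^i$ cells, in which case $L<K^s$.

**Lemma 1.** *From the value of the digest of a packet of order $s$, one can efficiently compute a key, supported on the packet, whose value then determines all the labels of the packet.*

A packet therefore saves a factor $K^s/2$ in size, provided that the next query carries its key.

### 3.2 Running Queries in Parallel

**Lemma 2.** *There is a constant $\lambda_0$ with the following property. Let $d\ge0$ and $R\ge1$ be integers with $\lambda=d+\log R\ge\lambda_0$. Then there are integers $n,n',R'$ with*
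$$2^d\left(1-\frac{5000}{\lambda}\right)\le n\le2^d,\qquad\log R'\ge\frac\lambda7,$$
$$n'\log K+n\log R'\ge2^d\left(\log R+\frac d2-O(1)\right),\tag{2}$$
*such that $2^d$ non-adaptive $R$-queries do both of the following:*

- *reveal $n'$ designated labels;*
- *answer any $n$ given $R'$-queries whose supports are pairwise disjoint and avoid those labels.*

*The time needed is polynomial in $2^d$ and the input size. If $R=1$, all tables used have values in $\{0,1\}$.*

The labels inside the $n$ simulated queries need not be decodable yet. This is what allows those queries to carry digests.

### 3.3 Establishing Robust Label Inference

The first query has no earlier packet to resolve, so its key needs a separate construction. A *starter* consists of a block of labels, a key $h$, and registers $E_1,E_2,\dots$ of predetermined sizes, all supported on the block. The forms $h$ and $E_1$ are chosen at the outset, and later registers may depend on the values already seen. All the values together must determine the block.

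If the block has $T$ labels and the sizes have product $P$, the starter has *length* $\log P$ and *gain* $K^T/P$. The empty starter has length $0$ and gain $1$.

**Lemma 3.** *For every $\lambda\ge1$ there are starters of length at most $\lambda/50$ of the following two kinds.*

*(i) A randomized polynomial-time starter with one register and gain $\Omega(\delta\sqrt\lambda)$. For each labeling it fails with probability at most $\delta$, and failure is detected.*

*(ii) A deterministic starter with three registers and gain $\Omega(\sqrt\lambda)$.*

The three lemmas give the following statement, which implies Theorem 1(b,c) through Proposition 1.

**Theorem 2.** *Let $R,m\ge1$ be integers and $\Lambda=\log(2Rm)$. For a constant $C_0$, $m$ adaptive $R$-queries recover $N$ labels whenever*
$$N\log K\le m\log(R\sqrt m)+(m-1)\log\Lambda+\log\gamma-C_0m.\tag{3}$$
*Here one may take:*

- *$\gamma=1$, deterministically and in polynomial time;*
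- *$\gamma=\delta\sqrt\Lambda$, in polynomial time, with detected failure of probability at most $\delta$;*
- *$\gamma=\sqrt\Lambda$, deterministically, if $m\ge3$.*

*If $R=1$, all tables have values in $\{0,1\}$.*

## 4 Multiclass Cross-Entropy and Bregman Losses

**Multiclass Cross-Entropy Loss.** Here $g_k(\vartheta)=\ln(\vartheta_0/\vartheta_k)$. Suppose that predicted probabilities must be at least $e^{-B}$, where $B\ge2\ln K$. Then $|g_k|\le B$.

Conversely, let $u_0=0$ and $|u_k|\le B/4$. The distribution $\vartheta_k\propto e^{-u_k}$ has $g_k(\vartheta)=u_k$, and its entries are at least $e^{-B/2}/K\ge e^{-B}$. So the loss is $(B/4,B)$-regular.

**Corollary 1.** *For cross-entropy with probabilities at least $e^{-B}$, the largest noise tolerated by $m\le N$ queries is $\Theta(B\Psi)$. This holds at success probability $0.99$ for every $m$, and with zero error for $m\ge3$.*

For one query, $B=O(1+\tau\sqrt N\,K^N)$ thus suffices at success probability $0.99$. The zero-error construction in Theorem 3 of Aggarwal et al. [2021b] needs $B$ of order $\tau N2^{KN}$. With logits in $[-B,B]$, the softmax loss is $(B,2B)$-regular and the sigmoid loss is $(B,B)$-regular, so the corollary holds for them too.

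**Bregman Losses.** Let $\phi$ be strictly convex and continuous on $[0,1]$, and differentiable on $(0,1)$. Its binary Bregman loss has $g_1(\vartheta)=\phi(1)-\phi(0)-\phi'(\vartheta)$. This function is continuous and strictly decreasing, and it has a zero by the mean value theorem. The loss is therefore regular on every compact subinterval of $(0,1)$ that contains this zero in its interior. For squared error on $[0,1]$, we have $g_1=1-2\vartheta$ and $\alpha=\beta=1$, so the threshold is $\Theta(\Psi)$.

## 5 Adaptive Coin Weighing

A weighing returns $\sum_{i\in S}\sigma_i$ for a chosen set $S$, where $\sigma\in\{0,1\}^N$ is unknown. The following is proved in Appendix B.

**Corollary 2.** *The least number of adaptive weighings that always determine $\sigma$ is*
$$\frac{2N}{\log N+\log\log N+O(1)}.$$
*A deterministic polynomial-time strategy attains this bound.*

Non-adaptive strategies need at least $2N/(\log N+O(1))$ weighings, by (5) below. Hence adaptivity leaves the leading constant at $2$, but strictly reduces the number of weighings for all large $N$.

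**Concluding Remarks.** Theorem 1 determines the order of the noise threshold for every query budget $m\le N$. Two zero-error cases remain open. For $m=1$, the binary case is the distinct subset sums problem, where our deterministic bound does not improve on Alexeev's. For $m=2$, our zero-error bounds differ by a factor of order $N^{1/4}$. The results are asymptotic, and we have not optimized the constants.

## Appendix A: Missing Details from Section 3

### A.1 Proof of Theorem 1(a)

Suppose that an attack has success probability greater than $1/2$, and put $\rho=\beta/(N\tau)$.

If $\rho<2$, the losses of the labelings $(0,\dots,0)$ and $(1,0,\dots,0)$ always differ by less than $2\tau$. Their midpoint is then a valid answer for both, a contradiction. Hence $\rho\ge2$, that is, $\tau\le\beta/(2N)$.

Encode $\sigma$ by $x\in\{0,1\}^{N(K-1)}$ with $x_{i,k}=[\sigma_i=k]$, so that $\|x\|_2^2\le N$. For the $j$th query we can write
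$$f(\sigma,\theta)=f(0,\theta)+\tau\langle v_j,x\rangle,\qquad\|v_j\|_\infty\le\rho.$$
Let the curator answer $f(0,\theta)+\tau Y_j$, where $Y_j=\lfloor\langle v_j,x\rangle\rfloor$. By averaging, fix the attack's random choices so that it recovers more than half of all labelings. These labelings have distinct transcripts $(Y_1,\dots,Y_m)$.

*The first answer.* The vector $v_1$ is fixed. For uniform $\sigma$, the variance of $\langle v_1,x\rangle$ is at most $N\rho^2$. By Chebyshev's inequality, at least three quarters of the labelings have $Y_1$ in a fixed set of at most $4\rho\sqrt N+2\le5\rho\sqrt N$ integers.

*The later answers.* Put $p_1=0$. For $j\ge2$, let $p_j$ be the Euclidean projection of $p_{j-1}$ onto the slab $\{p:Y_j\le\langle v_j,p\rangle\le Y_j+1\}$. This convex set contains $x$, so
$$\|x-p_j\|_2^2+\|p_j-p_{j-1}\|_2^2\le\|x-p_{j-1}\|_2^2.$$
Consequently $\sum_{j\ge2}\|p_j-p_{j-1}\|_2^2\le N$.

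Define $r_j=Y_j-\lfloor\langle v_j,p_{j-1}\rangle\rfloor$. Then $|r_j|\le1+\rho\sqrt{KN}\,\|p_j-p_{j-1}\|_2$, and Cauchy–Schwarz gives
$$\sum_{j=2}^m|r_j|\le(m-1)+\rho N\sqrt{K(m-1)}.$$
Both $v_j$ and $p_{j-1}$ depend only on earlier answers. By induction, $(Y_1,r_2,\dots,r_m)$ determines the transcript.

*Counting.* The number of vectors in $\mathbb Z^n$ with $\ell_1$-norm at most $T$ is at most
$$2^n\binom{\lfloor T\rfloor+n}{n}\le\bigl(2e(1+T/n)\bigr)^n.$$
Since $\rho N/\sqrt m\ge2$, we obtain
$$\frac{K^N}{4}\le5\rho\sqrt N\left(\frac{C'\rho N}{\sqrt m}\right)^{m-1}\tag{4}$$
for a constant $C'$. Substitute $\rho N=\beta/\tau$, take $m$th roots, and use $m^{1/(2m)}\le2$. This gives
$$\tau=O\bigl(\beta K^{-N/m}m^{-1/2}N^{-1/(2m)}\bigr).$$
Together with $\tau\le\beta/(2N)$, this proves (a). ∎

For comparison, we recall the classical non-adaptive bound. If all $v_j$ are fixed, let $\mu_j=\mathbb E\langle v_j,x\rangle$. By Markov's inequality, at least three quarters of the labelings satisfy $\sum_j(\langle v_j,x\rangle-\mu_j)^2\le4m\rho^2N$. For these, $\sum_j|Y_j-\lfloor\mu_j\rfloor|\le m+2m\rho\sqrt N$. The same count gives
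$$K^N\le(C''\rho\sqrt N)^m,\tag{5}$$
which is the third row of the table in Section 1.

### A.2 Proof of Lemma 1

Let $w_j$ be the $j$th base-$K^2$ digit of $E$. Schoolbook addition gives
$$x_j+Ky_j+c_{\pi(j)}+\kappa_j=w_j+K^2\kappa_{j+1},\tag{6}$$
with $\kappa_0=0$. By induction, the left side is at most $K^2+K-1$ and every carry is $0$ or $1$. We claim that
$$\kappa_{j+1}=[y_j=K-1]\,[w_j<K].\tag{7}$$

If $\kappa_{j+1}=1$, then $w_j\le K-1$. Also $x_j+Ky_j\ge K^2-K$, which forces $y_j=K-1$. If instead $\kappa_{j+1}=0$ and $y_j=K-1$, then $w_j\ge K(K-1)\ge K$. This proves (7). Both (6) and (7) hold for any assignment $\pi$.

Summing (6) for a packet of order $s$ gives
$$\sum_{i=0}^{s-1}K^ic_i=\sum_{j=0}^{L-1}w_j+\sum_{j=0}^{L-1}\Bigl(\bigl(K^2-[j<L-1]\bigr)\kappa_{j+1}-Ky_j-x_j\Bigr).$$
Once $E$ is known, (7) turns the last sum into a form of height at most $K^2$. This form is the key. Its value gives $\sum_iK^ic_i$, and hence all the controls. Subtracting their contribution from $E$ leaves the cell labels written in base $K$. ∎

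### A.3 Proof of Lemma 2

Index the queries by $u\in\mathbb F_2^d$, and identify vectors with subsets of $\{1,\dots,d\}$. Put $\chi_S(u)=(-1)^{\langle S,u\rangle}$. A *column* is a function $\varphi:\mathbb F_2^d\to\mathbb Z$, with Fourier coefficients $\hat\varphi(S)=2^{-d}\sum_u\varphi(u)\chi_S(u)$. We use the following fact.

> $(*)$ Let $W$ be a subspace of dimension $w$ containing $S\ne\emptyset$, and let $z$ be an integer with $|z|\le R2^{w-1}$. There is a column with values in $\{0,\dots,R\}$ such that $\hat\varphi(S)=z2^{-w}$ and $\hat\varphi$ vanishes outside $W$. For $z=0$ it is the zero column.

To see this, note that $\chi_S$ equals $+1$ on half of the $2^w$ cosets of $W^\perp$ and $-1$ on the others. Give the cosets whose sign is that of $z$ values in $\{0,\dots,R\}$ with sum $|z|$, and give the others $0$. A function that is constant on these cosets has Fourier support in $W$.

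*Isolated columns.* We next choose a family $\mathcal S$ of subsets and integers $w,R'$. For every $S\in\mathcal S$ and $|z|\le R'$, we construct an *isolated column*. It is bounded by $R$ in absolute value, has coefficient $z2^{-w}$ at $S$, and has coefficient $0$ at every other member of $\mathcal S$.

If $R>2^d$, let $\mathcal S$ contain all subsets. Take $w=0$, $R'=R$ and the columns $z\chi_S$.

If $R\le2^d$, then $d\ge\lambda/2$ is large. Let
$$\mathcal S=\{S:0.49d\le|S|\le0.51d\}.$$
By Chebyshev's inequality, this omits at most a fraction $2500/d\le5000/\lambda$ of the subsets.

There is a binary linear code of length $d'=\lfloor d/3\rfloor$ and dimension $r=\lfloor d/6\rfloor$ whose nonzero words have weight greater than $d/50$. It can be built greedily. Indeed, $d/50\le0.07d'$ and the binary entropy of $0.07$ is below $0.4$. So, until dimension $r$ is reached, at most $2^r2^{0.4d'}<2^{d'}$ words lie within distance $d/50$ of the current code.

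For $S\in\mathcal S$, let $V_S$ be a copy of this code on $d'$ of the elements of $S$. Let $W_S$ be the span of $V_S$ and $S$. Members of $V_S$ have size at most $d/3$. For nonzero $v\in V_S$, the set $S+v$ has size less than $0.51d-0.02d=0.49d$. Hence
$$W_S\cap\mathcal S=\{S\},\qquad\dim W_S=r+1.$$
Take $w=r+1$ and $R'=R2^r$, and obtain the isolated columns from $(*)$ with $W=W_S$.

In both cases put $n=|\mathcal S|$. The stated bounds on $n$ and $\log R'$ hold if $\lambda_0$ is large.

*Encoding.* Index the given $R'$-queries as $a_S$, $S\in\mathcal S$. For each $S\in\mathcal S$, concatenate $n_S=\lfloor(|S|-w)/\log K\rfloor$ designated labels into a register $X_S$. Then $0\le X_S<2^{|S|-w}$. Put $n'=\sum_Sn_S$.

Replace each table entry $z$ of $a_S$ by its isolated column. Replace each table entry $z$ of $X_S$ by the column from $(*)$, taking for $W$ the space of all subsets of $S$. This is allowed because $R\ge2$ or $w\ge1$, so that $z<2^{|S|-w}\le R2^{|S|-1}$.

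Query $u$ uses the $u$th entry of each column. The supports are disjoint, so it has height at most $R$. If $R=1$, we are in the case $R\le2^d$, and all entries are $0$ or $1$.

*Decoding.* Let $Y(u)$ be the answer to query $u$. For $S\in\mathcal S$,
$$2^{|S|}\hat Y(S)=X_S+2^{|S|-w}a_S(\sigma)+I_S,$$
where $I_S$ depends only on the labels in registers $X_T$ with $T\supsetneq S$. Process $\mathcal S$ in order of decreasing size. Then $I_S$ is known when $S$ is reached, and division with remainder gives $X_S$ and $a_S(\sigma)$.

*Counting.* In both cases,
$$n_S\log K+\log R'\ge|S|+\log R-\log(2K).$$
The average of $|S|$ over $\mathcal S$ is $d/2$, and $(2^d-n)(d/2+\log R)\le5000\cdot2^d$. Summing over $\mathcal S$ proves (2). ∎

### A.4 Proof of Lemma 3(i)

Let $A=\lceil16K^2/\delta^2\rceil$, and let $s$ be the largest positive integer with $1+2AK^{2s}\log K\le\lambda/50$. If there is none, then $\delta\sqrt\lambda=O(1)$ and the empty starter suffices.

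Otherwise, take a packet in which $c_i$ is assigned to $L_i=AK^{2i}2^{s-i}$ cells, for $0\le i<s$. Let $E_1$ be its digest. Since $\sum_iL_i\le AK^{2s}$, the length is at most $\lambda/50$. By maximality of $s$, the gain is $K^s/2=\Omega(\delta\sqrt\lambda)$. For the key $h$, choose all table entries at nonzero classes as independent fair bits.

At most $K^s$ labelings have the observed digest, at most one for each control vector. The decoder lists them and keeps those with the observed value of $h$. It reports failure if more than one remains.

Consider a wrong candidate whose highest incorrect control is $c_i$. There are fewer than $K^{i+1}$ such candidates, and they do not depend on $h$. By (6) and (7), the digest and the labels $x_j,y_j,y_{j-1}$ determine $c_{\pi(j)}$, where $y_{-1}$ is omitted. So the candidate differs from the truth in each of $L_i$ such triples. A label lies in at most two triples, so the candidate differs from the truth in $D\ge L_i/2$ labels.

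At each of these labels, select the table entry of a nonzero class used by one of the two labelings. Condition on all other entries. The difference of the two key values is then a constant plus a signed sum of $D$ independent fair bits. It vanishes with probability at most $2^{-D}\binom{D}{\lfloor D/2\rfloor}\le D^{-1/2}$. The failure probability is therefore at most
$$\sum_{i<s}K^{i+1}\sqrt{2/L_i}\le K\sqrt{2/A}\sum_{j\ge1}2^{-j/2}<\frac{4K}{\sqrt A}\le\delta.\qquad∎$$

### A.5 Proof of Lemma 3(ii)

For each sufficiently large $n$, we build a starter of length $O(n)$ and gain $\Omega(\sqrt n)$. The lemma follows by taking $n$ to be a small constant multiple of $\lambda$, rounded down, or by using the empty starter when $\lambda=O(1)$.

We adapt three known devices: the list-decoding potential of Guruswami et al. [2002], the isolation argument of Kautz and Singleton [1964], and two-level hashing [Fredman et al., 1984].

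*Reading a residue.* Let $Z$ be a form on $T$ labels and let $Q$ be a modulus. Reduce the tables modulo $Q$ to get a form $\bar Z$ with $0\le\bar Z<TQ$. Let $X'$ concatenate $\nu=\lceil\log_KT\rceil$ fresh *buffer* labels. The register $\bar Z+QX'$ has size $2QK^\nu$ and reveals $Z\bmod Q$. It also reveals the buffer once the other $T$ labels are known. Thus reading a residue modulo $Q$ divides the gain by $2Q$.

**Step 1: a short list.** Take $n$ *data* labels, viewed as a number $X$ modulo $K^n$. Let the key $h(X)$ count the data labels equal to $1$. For uniform $X$ this count is binomial, so each value has probability $O(n^{-1/2})$.

Let $s$ be least with $K^s\ge n^{3/2}$. Take $G=\lceil\log(n+2)\rceil$ groups of $s$ control labels. The full control vector $c$ has $M=K^{Gs}=2^{O(\log^2n)}$ possible values. We claim that there are a form $Z(c)=\sum_iz_i(c_i)$ and an integer $L=\Theta(M/\sqrt n)$ such that
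$$\#\{c:h(W-Z(c))=v\}\le L\quad\text{for all }W\in\mathbb Z/K^n\text{ and }0\le v\le n.\tag{8}$$

Choose the entries $z_i(k)$, $k\ne0$, independently and uniformly modulo $K^n$. Fix $v$ and one group, and number the controls of that group $1,\dots,s$. Define
$$F_i(W)=\#\Bigl\{(c_1,\dots,c_i):h\Bigl(W-\sum_{j\le i}z_j(c_j)\Bigr)=v\Bigr\},\qquad\Phi_i=K^{-n}\sum_W2^{F_i(W)}.$$
Then $\Phi_i\ge1$, $\Phi_0=1+O(n^{-1/2})$, and
$$F_{i+1}(W)=\sum_{k\in\mathbb Z_K}F_i(W-z_{i+1}(k)).$$
For uniform $W$ and random $z_{i+1}$, the $K$ arguments on the right are independent and uniform. Hence $\mathbb E[\Phi_{i+1}\mid z_1,\dots,z_i]=\Phi_i^K$. Jensen's inequality gives
$$\mathbb E\log\Phi_s\le K^s\log\Phi_0=O(n).$$

By Markov's inequality, $\log\Phi_s=O(n)$ with probability at least $1/2$. In that event $\max_WF_s(W)\le\log(K^n\Phi_s)=O(n)$, and we call the group *good for $v$*.

The groups are independent and $(n+1)2^{-G}<1$. So some choice of $Z$ has a good group for every $v$. Fixing the controls outside that group only translates $W$. The count in (8) is therefore at most $(M/K^s)\cdot O(n)=O(M/\sqrt n)$, proving the claim.

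The register $E_1$ reads $W=X+Z(c)\bmod K^n$. Together with $h(X)$, this leaves a list of at most $L$ control vectors.

**Step 2: making hash functions additive.** Let $p$ be a prime divisor of $K$, and let $q$ be the least power of $p$ with $q\ge n^{2/5}$. Put $D=Gs(K-1)=O(\log^2n)$. Give each pair $(i,k)$, where $i$ is a control and $k\ne0$, its own monomial $\psi_{i,k}$ over $\mathbb F_q$ of degree less than $D$. Put $\psi_{i,0}=0$. The polynomials $\psi_c=\sum_i\psi_{i,c_i}$ are distinct for distinct $c$.

Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_p$ be the trace. For each $(\mu,\xi)\in\mathbb F_q^2$, there is a form $Z_{\mu\xi}$ with tables in $[0,p)$ such that
$$Z_{\mu\xi}(c)\equiv\operatorname{Tr}(\mu\psi_c(\xi))\pmod p.$$
Let $X_{\mu\xi}$ concatenate $\nu'$ fresh labels, where $\nu'$ is least with $K^{\nu'}\ge GsKq^2$. Append the *probe* $X_{\mu\xi}+Z_{\mu\xi}$ to $E_1$. Its size is $K^{\nu'}+GsK\le K^{\nu'}(1+q^{-2})$. The $q^2$ probes have total length $O(n^{4/5}\log n)$ and divide the gain by at most $e$.

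Since $p\mid K$, once a probe's value is known, $\operatorname{Tr}(\mu\psi_c(\xi))$ is a known function of the lowest label of $X_{\mu\xi}$. Any integer-valued function of this trace is then a known constant plus a form. Moreover, for $\eta\in\mathbb F_q$,
$$\sum_{\mu\in\mathbb F_q}\bigl([\operatorname{Tr}(\mu\eta)=0]-[\operatorname{Tr}(\mu\eta)=1]\bigr)=q\,[\eta=0].$$
Apply this with $\eta=\psi_c(\xi)-y$ for each $y\in\mathbb F_q$. If $Q$ is coprime to $p$, then $q$ is invertible modulo $Q$. It follows that every function
$$H(c)=\sum_{\xi\in\mathbb F_q}T_\xi(\psi_c(\xi)),\qquad T_\xi:\mathbb F_q\to\mathbb Z/Q,\tag{9}$$
is congruent to a known constant plus a form on $q^2$ probe labels. A later register can therefore read $H(c)$.

Let $t=\lceil n^{1/3}\rceil$, so that $tD<q$ for large $n$. Two distinct polynomials $\psi_c$ agree at fewer than $D$ points. Thus, in any set of at most $t$ control vectors, each member has a point $\xi$ at which its polynomial differs from all the others. Consequently (9) can take arbitrary prescribed values on that set. By linearity, uniformly random tables $T_\xi$ give independent uniform values there.

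**Step 3: resolving the list.** Let $Q_2$ and $Q_3$ be the least integers coprime to $p$ with $Q_2\ge6L/t$ and $Q_3\ge t$. Then $Q_2Q_3=O(L)$.

For random $H$ modulo $Q_2$, the probability that some $t$ members of the list share a value is at most
$$\binom LtQ_2^{1-t}\le Q_2(e/6)^t<1,$$
because $Q_2=2^{O(\log^2n)}$. Choose an $H$ for which this does not happen, and read it in $E_2$. Fewer than $t$ candidates remain. Now choose an $H$ modulo $Q_3$ that is injective on them, and read it in $E_3$.

This determines $c$. We then recover $X=W-Z(c)\bmod K^n$, the probe labels, and finally the three buffers. The total length is $O(n)$, and the gain is at least
$$\frac{K^nM}{2K^n\cdot e\cdot2Q_2\cdot2Q_3}=\Omega(M/L)=\Omega(\sqrt n).\qquad∎$$

### A.6 Proof of Theorem 2

*Schedule.* Let $D$ be largest with $2^D-1\le m$. Use rounds of sizes $1,2,\dots,2^{D-1}$, together with the powers of two in the binary expansion of $m-(2^D-1)$. For $m=3$, use $1,1,1$ instead.

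Sort the sizes as $2^{d_1}\le2^{d_2}\le\cdots$. Then $d_1=0$ and $d_{j+1}\le d_j+1$. Each size occurs at most three times, and there are at least three rounds if $m\ge3$. Put
$$\lambda_j=d_j+\log R,\qquad\Delta_j=\Lambda-\lambda_j=\log(2m/2^{d_j})\ge1.$$
Since $\sum_ii2^{-i}$ converges,
$$\sum_j2^{d_j}\Delta_j=O(m).\tag{10}$$
We enlarge $\lambda_0$ as needed below, and discard the rounds with $\lambda_j<\lambda_0$.

*Construction.* In each remaining round $j$, Lemma 2 reveals $n'_j$ fresh labels and supplies $n_j$ queries of height $R'_j$, which we call *slots*. Since $n_j\ge2^{d_j-1}$, we have $n_{j+1}\le4n_j$.

Unless round $j$ is last, start $n_{j+1}$ packets on fresh labels. Their order $s_j$ is the largest integer with $K^{s_j}\le\lambda_j/(100\log K)$. Each digest has length at most $1+\lambda_j/50$. Put at most four digests in each slot.

If no round was discarded, also use the appropriate starter from Lemma 3 with $\lambda=\lambda_1$, or the empty starter for $\gamma=1$. Put its $j$th register in one slot of round $j$.

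The registers in a slot now have total length at most
$$4+\lambda_j/10\le\log R'_j-3\log K.$$
Concatenate them, and append fresh labels until the size $P$ satisfies $R'_j/K^4<P\le R'_j/K^3$.

Finally, add a key to each slot using (1). In every remaining round except the first, the $n_j$ slots take the keys of the $n_j$ packets started in round $j-1$. If a starter is used, the single slot of round $1$ takes its key $h$.

The slots of a round have disjoint supports and height at most $R'_j$, so Lemma 2 answers them. Each packet is decoded one round later by Lemma 1. All labels are recovered, unless the randomized starter reports failure.

*Counting.* Let $N^*$ be the number of labels used. A packet started in round $j-1$ saves a factor $K^{s_{j-1}}/2=\Omega(\lambda_j)$. Suppose first that no round was discarded, and let $\Gamma$ be the starter's gain. By (2),
$$N^*\log K\ge\sum_j2^{d_j}\left(\log R+\frac{d_j}{2}\right)+\sum_{j\ge2}n_j\log\lambda_j+\log\Gamma-O(m).$$
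We have
$$n_j\log\lambda_j\ge2^{d_j}(\log\lambda_j-5000),\qquad d_j\ge\log m-\Delta_j,\qquad\log\lambda_j\ge\log\Lambda-\Delta_j.$$
The last inequality holds because $\Lambda=\lambda_j+\Delta_j\le\lambda_j2^{\Delta_j}$. With Lemma 3, it also gives $\log\Gamma\ge\log\gamma-\Delta_1-O(1)$. By (10), $N^*\log K$ is at least the right side of (3) for a large enough $C_0$.

If some round was discarded, then $R=O(1)$. The discarded rounds and the first remaining round, if any, contain $O(1)$ queries. The terms they fail to contribute, and $\log\gamma$, total at most $O(\log2m)$. This is absorbed in $C_0m$.

Thus $N\le N^*$. Set the surplus labels to $0$, so that they contribute nothing to any form. Apart from the starter of Lemma 3(ii), all steps take time polynomial in $m$ and $\log(2R)$. The assertion for $R=1$ is inherited from Lemma 2. ∎

### A.7 Proof of Theorem 1(b,c)

We may assume $\delta\ge N^{-1/2}$, since $\Psi_\delta$ is nondecreasing in $\delta$. For (b), put $\delta=1$. Let
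$$t=N/m,\qquad C_1=2^{C_0+1},\qquad R=\left\lceil\frac{C_1}{N\Psi_\delta}\right\rceil.$$
Since $N\Psi_\delta\le1$, we have $R\le2C_1/(N\Psi_\delta)$. So Proposition 1 supplies $R$-queries whenever $\tau\le\alpha\Psi_\delta/(4C_1)$. Also $\log R=O(N)$.

The definition of $\Psi_\delta$ gives
$$R\sqrt m\,t\ge C_1K^t(\sqrt N/\delta)^{1/m}.$$
In particular $2Rm\ge2^{t+1}/t\ge2^{t/2}$, so $\Lambda\ge t/2$. For $\gamma=\delta\sqrt\Lambda$, the right side of (3) is therefore at least
$$m\log(R\sqrt m\,t)-\log(\sqrt N/\delta)-(C_0+1)m\ \ge\ N\log K.$$
This proves (b) and the randomized part of (c).

For $\gamma=1$, the right side of (3) is at least $m\log(R\sqrt m\,t)-\log N-(C_0+1)m$. This is the previous expression with $\delta=N^{-1/2}$, which proves the deterministic part of (c). ∎

## Appendix B: Missing Details from Section 5

**Proof of Corollary 2.** An optimal strategy uses $m\le N$ weighings. Their answers are $Y_j=\langle v_j,\sigma\rangle$ with $v_j\in\{0,1\}^N$. The proof of (4) applies with $K=\rho=2$ and gives
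$$N/m\le\log(N/\sqrt m)+O(1).$$
Each weighing has at most $N+1$ outcomes, so $m\ge N/\log(N+1)$. Substituting this on the right gives
$$N/m\le\tfrac12(\log N+\log\log N)+O(1),$$
which is the lower bound.

For the upper bound, use Theorem 2 with $K=2$, $R=1$ and $\gamma=1$. Its tables take values in $\{0,1\}$ and vanish at $0$, so its queries are weighings. Let
$$m=\left\lceil\frac{2N}{\log N+\log\log N-C_2}\right\rceil.$$
For large $N$ we have $m\ge N/\log N$. The right side of (3) is then at least
$$\frac m2\bigl(\log N+\log\log N-O(1)\bigr),$$
with an implied constant independent of $C_2$. For a large enough constant $C_2$, this is at least $N$. ∎
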